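# A short proof of the finite-sample guarantee for learned channel access policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When many sensors share a channel, a transmission policy learned from data must keep the fraction of active sensors below capacity. Vasconcelos (2022) stated that a policy fitted to a Gaussian kernel density estimate from $M$ samples in $\mathbb R^d$, with back-off $\delta$, exceeds capacity with probability $\mathcal O(\delta^{-1}M^{-2/(d+4)})$. We give a short proof of this guarantee in every dimension, for iid data with a twice continuously differentiable density and for the converged output of the learning algorithm. The proof uses no error bound for density estimation. Its only tools are Taylor's formula and the inequalities of Markov and Hoeffding. For the bandwidth rule of the original paper, it also gives an exponential bound once $\delta$ exceeds a constant multiple of $M^{-2/5}$.

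**Keywords:** remote estimation, medium access control, kernel smoothing, sample complexity

## 1. Introduction

A shared wireless channel can serve only a limited number of devices at once. Each sensor should therefore transmit only when its measurement is far from the value that the receiver would otherwise guess. If the guess and the threshold are learned from data, the designer needs to know that the resulting traffic will fit in the channel.

Remote estimation over a collision channel goes back to Vasconcelos and Martins (2017), and Zhang et al. (2022) treated channels of larger capacity. Vasconcelos (2022) considered the limit of infinitely many sensors and proposed a design based on kernel density estimation (KDE). The main result of that paper, Theorem 4 in the arXiv version, bounds the probability that the design exceeds capacity. We know of no other proof than the one given there.

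That proof is written for intervals. It applies Hölder's inequality and then needs two further facts. The first is the rate $M^{-4/(d+4)}$ for the mean integrated squared error (MISE) of the KDE, here with a random bandwidth. The second is a bound on the expected size of the learned threshold, which is asserted without proof. The first fact is also unavailable in high dimension for the prescribed bandwidth (Remark 4).

Our proof does not compare densities. A sensor is silent on a ball, and *the KDE mass of a ball is the average empirical mass of its Gaussian translates*. Empirical masses of balls are close to true masses, and a symmetric translation of size $h$ changes the true mass by only $\mathcal O(h^2)$ on average. A brief centroid computation confines any offending ball to a fixed bounded region, so that no global condition on the density is needed.

The ingredients have precedents. Averaging over translates is the standard device for smoothed empirical processes (Yukich, 1992; van der Vaart, 1994; Giné and Nickl, 2008). Hoeffding's inequality on a finite net was used for sampled chance constraints by Luedtke and Ahmed (2008), and Peña-Ordieres et al. (2020) extended their analysis to smoothed constraints. Balls centered at their own centroids are familiar from trimmed $k$-means (Cuesta-Albertos et al., 1997). Our contribution is to combine these ideas into a complete elementary proof of the guarantee.

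## 2. Problem setup

Each sensor observes an independent copy of a random vector $X\in\mathbb R^d$ with density $f$. We take "smooth" to mean that **$f$ is twice continuously differentiable**. We need no moments, no global bounds on derivatives, and no condition on the support.

Let $B(\theta,r)$ be the closed ball with center $\theta$ and radius $r$. Under the threshold policy $(\theta,r)$, a sensor transmits ($U=1$) exactly when $X\notin B(\theta,r)$. The threshold $\lambda$ of Vasconcelos (2022) is $r^2$. The channel supports a fraction $\bar\kappa\in(0,1)$ of the sensors, so the mean-field constraint is $\mathbf P(U=1)\le\bar\kappa$. Put
$$
q=1-\bar\kappa,\qquad F(\theta,r)=\mathbf P\big(X\in B(\theta,r)\big)=r^d\int_{\|u\|\le1}f(\theta+ru)\,du .
$$
The constraint is violated exactly when $F(\theta,r)<q$. The integral formula shows that $F$ is twice continuously differentiable on $\mathbb R^d\times[0,\infty)$.

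## 3. Data-driven algorithm

The designer has $M\ge2$ iid samples $X_1,\dots,X_M$ from $f$. Let $Q$ be the largest of the sample interquartile ranges of the $d$ coordinates. We allow any data-dependent bandwidth satisfying
$$
0<h\le b\,(1+Q)\,M^{-a},\qquad\text{for fixed } b\ge1 \text{ and } \tfrac1{d+4}\le a\le\tfrac15 . \tag{1}
$$
Vasconcelos (2022) uses $h=1.06\,M^{-1/5}\min\{s,Q/1.34\}$, where $s$ is the sample standard deviation. This satisfies (1) with $a=1/5$ and $b=1$. The usual multivariate scaling $M^{-1/(d+4)}$ is also covered.

With the data held fixed, the Gaussian KDE is the density of
$$
Y=X_J+hZ,
$$
where $J$ is uniform on $\{1,\dots,M\}$ and $Z\sim\mathcal N(0,I_d)$ is independent of $J$.[^1] We write $\hat{\mathbf P}$ and $\hat{\mathbf E}$ for probability and expectation over $(J,Z)$ alone. If $F_M(\theta,r)$ denotes the fraction of samples in $B(\theta,r)$, then conditioning on $Z$ gives
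$$
\hat{\mathbf P}\big(Y\in B(\theta,r)\big)=\hat{\mathbf E}\big[F_M(\theta-hZ,r)\big]. \tag{2}
$$

Fix a back-off $\delta\in(0,\bar\kappa)$. Algorithm 1 of Vasconcelos (2022) alternates two operations until convergence. One adjusts the radius so that the ball $B$ has KDE mass $q+\delta$. The other iterates
$$
\theta\leftarrow\hat{\mathbf E}\big[Y\,\mathbf 1(Y\in B)\big]+\theta\,\hat{\mathbf P}(Y\notin B).
$$
These integrals are continuous in $(\theta,r)$, so the limit is a fixed point, and hence $\theta=\hat{\mathbf E}[Y\mid Y\in B]$. In particular, the output $B=B(\theta,r)$ satisfies[^2]
$$
\hat{\mathbf P}(Y\in B)=q+\delta,\qquad \|\theta\|\le\hat{\mathbf E}\big[\,\|Y\|\ \big|\ Y\in B\,\big]. \tag{3}
$$
We use nothing else about the algorithm.

[^1]: Equation (24) of the arXiv version prints $2h$ in the Gaussian exponent. Its normalizing constant requires $2h^2$, which is the standard kernel used here.

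[^2]: The recursion above is equation (22) of the arXiv version. The algorithm box there prints its last term as $-\bar\kappa\theta$. With the back-off, fixed points of that variant satisfy $(1+\bar\kappa-\delta)\theta=\hat{\mathbf E}[Y\mathbf 1(Y\in B)]$, so (3) holds for them too.

## 4. Sample complexity analysis

Since the policy is learned, its true transmission probability $\mathbf P(U=1)=1-F(\theta,r)$ is a function of the data. All the randomness is handled by the following classical bracketing estimate.

**Proposition 1.** *For every compact $K\subset\mathbb R^d\times[0,\infty)$ there is a constant $A=A(f,K)$ such that, for all $M$ and all $\varepsilon\in(0,1)$, we have $|F_M-F|\le\varepsilon$ throughout $K$ with probability at least $1-A\varepsilon^{-(d+1)}e^{-M\varepsilon^2/2}$.*

**Proof.** For $\eta\in(0,1)$, choose $\mathcal O(\eta^{-(d+1)})$ points $(\theta_j,r_j)\in K$ such that each $(\theta,r)\in K$ satisfies $\|\theta-\theta_j\|+|r-r_j|\le\eta$ for some $j$. Then
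$$
B(\theta_j,r_j-\eta)\subset B(\theta,r)\subset B(\theta_j,r_j+\eta),
$$
where a ball of negative radius is empty. Since $F$ is locally Lipschitz, we can take $\eta$ to be a constant multiple of $\varepsilon$ so that the true masses of the inner and outer balls differ by at most $\varepsilon/2$. It then suffices that the empirical and true masses agree within $\varepsilon/2$ on each of these $\mathcal O(\varepsilon^{-(d+1)})$ balls.

Hoeffding's inequality (Hoeffding, 1963) says that the average of $M$ iid indicators deviates from its mean by more than $t$ with probability at most $2e^{-2Mt^2}$. Take $t=\varepsilon/2$ and sum over the balls. ∎

**Theorem 2 (Finite-sample guarantee).** *Let $f$ be twice continuously differentiable, let the bandwidth satisfy (1), and let the learned policy satisfy (3). There are constants $C,c>0$, depending only on $f$, $\bar\kappa$ and $b$, such that for all $M\ge2$ and $\delta\in(0,\bar\kappa)$,*
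$$
\mathbf P\Big(\mathbf P(U=1)>\bar\kappa\Big)\le\frac{C}{\delta M^{2a}}\le\frac{C}{\delta M^{2/(d+4)}}. \tag{4}
$$
*If $\delta\ge CM^{-2a}$, this probability is also at most $Ce^{-cM\delta^2}$.*

**Proof.** Choose $R\ge1$ with $\mathbf P(\|X\|>R-1)\le\min\{\bar\kappa,q/12\}$. Let $K=B(0,3R)\times[0,3R]$, and let $L\ge1$ bound the norm of the Hessian $\nabla_\theta^2F$ on $K$. Set
$$
\varepsilon=q\delta/12,\qquad C_0=12Ld\,b^2(1+2R)^2/q .
$$
We may assume $\delta\ge C_0M^{-2a}$, since otherwise (4) is trivial for $C\ge C_0$. We show that no violation can occur on the event that $|F_M-F|\le\varepsilon$ throughout $K$. Suppose that this event holds and that $F(\theta,r)<q$.

*The bandwidth is small.* The fraction of samples outside $B(0,R-1)$ is at most $q/12+\varepsilon\le q/6<1/4$. Hence the quartiles of every coordinate lie in $[-R,R]$, and $Q\le2R$. By (1) and the choice of $C_0$, we get $Ldh^2\le\varepsilon$. Since $\hat{\mathbf E}\|hZ\|^2=dh^2$, Markov's inequality gives
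$$
\hat{\mathbf P}(\|Y\|>R)\le q/6+\hat{\mathbf P}(\|hZ\|>1)\le q/6+\varepsilon\le q/4 .
$$

*The ball is bounded.* We have $F(\theta,r)<q\le F(0,R)$, so $B$ does not contain $B(0,R)$. Thus $r<\|\theta\|+R$, and every point of $B$ has norm at most $R+2\|\theta\|$. By (3),
$$
\|\theta\|\le R+2\|\theta\|\,\hat{\mathbf P}\big(\|Y\|>R\mid Y\in B\big)\le R+\tfrac12\|\theta\| .
$$
Therefore $\|\theta\|\le2R$ and $r\le3R$.

*Averaging over translates.* For every $v\in\mathbb R^d$,
$$
F_M(\theta+v,r)\le F(\theta,r)+\varepsilon+v^{T}\nabla_\theta F(\theta,r)\,\mathbf 1(\|v\|\le1)+L\|v\|^2. \tag{5}
$$
For $\|v\|\le1$ this is Taylor's formula inside $K$, together with $F_M\le F+\varepsilon$. For $\|v\|>1$ it follows from $F_M\le1\le L\|v\|^2$. Consequently,
$$
q+\delta\overset{(a)}{=}\hat{\mathbf E}\big[F_M(\theta-hZ,r)\big]\overset{(b)}{\le}F(\theta,r)+\varepsilon+Ldh^2<q+2\varepsilon ,
$$
where $(a)$ is (2) and (3), and $(b)$ is (5) with $v=-hZ$, the gradient term vanishing by symmetry. This contradicts $2\varepsilon<\delta$.

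By Proposition 1, a violation therefore has probability at most $A\varepsilon^{-(d+1)}e^{-M\varepsilon^2/2}$. Put $u=M\delta^2$. From $\delta\ge M^{-2/5}$ we get $1/\delta\le u^2$, so the prefactor is at most a constant times $u^{2(d+1)}$. The probability is thus at most $C'e^{-cu}$, with $c=q^2/576$ and a constant $C'$. This is the exponential bound. Finally, $e^{-cu}\le(cu)^{-1/2}$ and $\sqrt u\ge\delta M^{2a}$ give (4). ∎

**Remark 3 (Interpretation).** For the original bandwidth rule, the violation probability is at most $\beta\in(0,1/2)$ once $M$ exceeds a constant multiple of
$$
\delta^{-5/2}+\delta^{-2}\log(1/\beta).
$$
The first term pays for smoothing and the second for sampling. The dimension enters only through the constant. The bound $\mathcal O(\delta^{-1}M^{-2/(d+4)})$ alone would require on the order of $(\delta\beta)^{-(d+4)/2}$ samples.

**Remark 4 (Why the MISE is avoided).** Let $\hat f_M$ be the KDE. Keeping only the diagonal terms of its square gives
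$$
\int\hat f_M^2\ge\frac{(4\pi)^{-d/2}}{Mh^d}.
$$
When $h$ is of order $M^{-1/5}$ and $d\ge6$, the right side tends to infinity, so the integrated squared error diverges. Theorem 2 holds nonetheless, because its proof needs only an upper bound on $h$. For the same reason, the dependence of $h$ on the data costs nothing.

## 5. Conclusions and future work

For a twice continuously differentiable density, the capacity guarantee follows from one concentration event and a deterministic argument on that event. The argument applies to every fixed point of the learning algorithm, in every dimension. It concerns feasibility only, and its constants depend on the unknown density. A back-off computable from the data, and a comparable bound on the estimation error of the learned policy, are natural next steps.
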